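# The Approximation Threshold for Stable Submodular Selection Is $1-1/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

Data summarization, recommendation and sensor placement all select $k$ of $n$ items to maximize a monotone submodular utility. Greedy algorithms for this task are unstable: deleting one item can replace almost the entire selection. McMeel and Yoshida (2020) asked whether a constant approximation ratio is compatible with *sensitivity* $o(k)$, where sensitivity is the expected number of selected items that one deletion changes. We determine the best such ratio for ground sets of polynomial size, and more generally whenever $n/k\to\infty$ and $\log n=k^{o(1)}$. For every $\varepsilon>0$, we give a $(1-1/e-\varepsilon)$-approximation with sensitivity $O_\varepsilon(k^{1-c}\log n)$, where $c=c(\varepsilon)>0$. We prove that every $(1-1/e+\varepsilon)$-approximation has sensitivity $\Omega_\varepsilon(k)$. This holds with unlimited computation, with $n=O_\varepsilon(k)$, and for a randomly chosen deletion. Our algorithm makes exponentially many queries, which we show is unavoidable at this ratio.

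## 1 Introduction

Many learning systems keep a small set of representative items, such as a training subset, a list of recommendations or a set of sensor locations. The value of the set typically has diminishing returns and is modeled by a monotone submodular function. The greedy algorithm then obtains a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978), and doing better is NP-hard (Feige, 1998).

In practice the pool of items changes, and the selection is recomputed. The result can be very different. Suppose one valuable item makes a large group $A$ redundant. Greedy selects that item and fills the budget from a second group $B$. If the item is withdrawn, greedy abandons $B$ for $A$.

McMeel and Yoshida (2020) proved that broad families of deterministic and randomized greedy algorithms change $\Omega(k)$ items in this way. They asked whether any constant-factor algorithm has a nontrivial sensitivity bound. We study the sharp form of their question: *what is the largest approximation ratio compatible with sensitivity $o(k)$?*

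There are two obstacles. First, one valuable item can change the marginal value of all the others, so most of the selection must be made as though that item were unknown. Second, there may be exponentially many good solutions, all far apart, and the algorithm must not jump between them. We show that the second obstacle limits the ratio to $1-1/e$, and that the first costs nothing further.

Our **main contributions** are:

1. **A stable algorithm with ratio $1-1/e-\varepsilon$.** We introduce *Capped Smooth Greedy* and bound its sensitivity by $O_\varepsilon(k^{1-c}\log n)$ for every monotone submodular function (Theorems 1 and 2).

2. **A matching lower bound for all algorithms.** Any ratio above $1-1/e$ forces sensitivity $\Omega(k)$ (Theorem 3). The proof makes no assumption on running time, queries or the form of the algorithm.

3. **The cost in queries.** Any algorithm with sensitivity $o(k)$ and ratio above $2-\sqrt2$ makes exponentially many queries (Proposition 5). This carries a barrier of Fu et al. (2026) over to sensitivity.

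## 2 Related Work

**Sensitivity of algorithms.** Varma and Yoshida (2021) developed average sensitivity for graph algorithms. The closest work to ours is McMeel and Yoshida (2020), whose definition we use. Their lower bounds concern particular families of algorithms. Their positive result requires $k=\Omega(n)$ and small curvature. Fleming and Yoshida (2024) use probabilistically checkable proofs to obtain polynomial sensitivity lower bounds for constraint satisfaction and graph problems. Our lower bound likewise relies on code-like separation of solutions. It reaches linear sensitivity at the exact approximation threshold.

**Consistent submodular maximization.** A consistent algorithm processes a stream and changes few items per update. Dütting et al. (2025) show that the optimal ratio under insertions is $2/3$. They introduce *addition-robust* solutions, which remain good after an unknown set is added. Our analysis proves a guarantee of that kind for independent sampling. Section 5 compares the two models.

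**Smooth selection.** For additive utilities, Goldberg et al. (2026) obtain stable lotteries by choosing marginal probabilities through a strongly concave program over the capped simplex, and then sampling. Each round of our algorithm has this form, with entropy as the regularizer and the concave closure of a submodular function as the objective.

**Submodular tools.** Continuous greedy and the Poisson argument in Lemma 7 are due to Calinescu et al. (2007, 2011). Capping is the polymatroid construction of Edmonds (1970). Our hard function starts from the flattened product $1-\prod_i(1-x_i)$ of Mirrokni et al. (2008), which is defined on disjoint blocks. We extend it to exponentially many overlapping blocks. Balcan and Harvey (2018) plant many sets of unusually low value in a submodular function, whereas we need sets of unusually high value. The last step of our lower bound is the argument that stability prevents overfitting (Bousquet and Elisseeff, 2002).

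## 3 Problem Formulation

**Utility.** There is a ground set $V$ of $n$ items and a function $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Write $f(A\mid S)=f(A\cup S)-f(S)$. We assume that $f$ is monotone and submodular: for $v\notin S$, the marginal $f(v\mid S)$ is nonnegative and nonincreasing in $S$. Given a budget $k$, let $\mathrm{OPT}=\max_{|S|\le k}f(S)$.

**Selection rule.** An algorithm returns a random set $\mathcal A(f)\subseteq V$ that always has size at most $k$. It is an *$\alpha$-approximation* if $\mathbb E f(\mathcal A(f))\ge\alpha\,\mathrm{OPT}$ on every instance.

**Sensitivity.** For random sets $S$ and $S'$, let $d_{\rm EM}(S,S')$ be the minimum of $\mathbb E|S\triangle S'|$ over all couplings. Let $f^{\setminus v}$ be the restriction of $f$ to $V\setminus\{v\}$.

**Definition (Sensitivity).** The *sensitivity* of $\mathcal A$ on $f$ is
$$\max_{v\in V}\ d_{\rm EM}\big(\mathcal A(f),\mathcal A(f^{\setminus v})\big).$$
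The *average sensitivity* replaces the maximum by the mean over $v\in V$.

Every algorithm has sensitivity at most $2k$. Our goal is to maximize $\alpha$ subject to sensitivity $o(k)$.

## 4 Optimal Stable Selection

Section 4.1 presents the algorithm and its guarantees, and Section 4.2 gives the lower bound. Complete proofs are in Appendix A.

### 4.1 Capped Smooth Greedy

The algorithm uses three objects. The first is the *capped utility* at scale $u\ge0$,
$$h_u(S)=\min_{A\subseteq S}\big\{u f(A)+|S\setminus A|\big\},$$
under which no item contributes more than $1$.

The second is the random set $X(x)$, for $x\in\mathbb R_{\ge0}^V$. It contains each $v$ independently with probability $1-e^{-x_v}$.

The third is the entropy $H(y)=\sum_v y_v\ln(1/y_v)$. We apply it to the marginals $y(\nu)_v=\Pr_{S\sim\nu}[v\in S]$ of a distribution $\nu$ over sets.

Fix an integer $m\ge2$, and set
$$c=2^{-m-2},\qquad r=\lceil k^{1-c}\rceil .$$
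If $k$ is below a suitable constant $k_0(m)$, we return an optimal set. Otherwise we run Algorithm 1.

> **Algorithm 1: Capped Smooth Greedy**
>
> 1. Discard all items with $f(v)=0$. Let $V$ be the remaining items and $n=|V|$. If $n\le r$, return $V$.
> 2. Let $u$ be the smallest scale with $\max_{|S|\le k}h_u(S)=r$. Set $h=h_u$, $L=1+\ln n$ and $\lambda=r/(mkL)$.
> 3. Set $x_0=0$. For $i=1,\dots,m$, choose a distribution $\nu_i$ on sets of size at most $k$ that maximizes
> $$J_i(\nu)=\mathbb E\,h\big(S\cup X(x_{i-1})\big)+\lambda H(y(\nu)),$$
> where $S\sim\nu$ is independent of $X(x_{i-1})$. Set $y_i=y(\nu_i)$ and $x_i=x_{i-1}+y_i/m$.
> 4. Set $R=\emptyset$. While some item has $u f(v\mid R)>1$, add it to $R$.
> 5. Draw $X(x_m)$. Form $Y$ by keeping each of its items independently with probability $1-1/m$.
> 6. Return $R\cup Y$ if $|Y|\le k-r$, and $R$ otherwise.

Appendix A.1 shows that the scale exists and that $|R|\le r$, so the output is feasible. The set $R$ holds the exceptionally valuable items. It may change completely after a deletion, but it is small. The set $Y$ is computed without reference to $R$.

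#### 4.1.1 Sensitivity

**Theorem 1 (Sensitivity of Capped Smooth Greedy).** *On every instance, the algorithm has sensitivity $O_m\big(k^{1-c}(1+\log n)\big)$.*

Capping limits the direct effect of a deletion to one unit of utility. The scale $u$ can change by an arbitrarily large factor, but we show that the capped function moves by only $O(\sqrt k)$ on sets of size $O(k)$. Strong concavity of $H$ then keeps the marginals close, even if the maximizing distributions are far apart. Each round takes a square root of the relative error, which explains the exponent $c$. The proof is in Appendix A.2.

#### 4.1.2 Approximation

**Theorem 2 (Approximation ratio of Capped Smooth Greedy).** *The algorithm is a $(1-1/e-3/m)$-approximation.*

The difficulty is that $Y$ is optimized for $h$ but evaluated together with $R$, which may make much of $Y$ redundant. We track the amount by which the true value exceeds the accumulated gains in $h$. This surplus can slow later gains. However, each round optimizes over whole sets, and as a result the surplus shrinks by a factor of at most $e^{1/m}$ per round. After $m$ rounds, the remaining surplus pays for the slowdown, up to a factor $1+1/m$. The proof is in Appendix A.3.

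### 4.2 Sensitivity Lower Bound

We next show that no algorithm can improve on this ratio.

**Theorem 3 (Lower bound for all algorithms).** *For every $\varepsilon\in(0,1/e]$ there are constants $q$ and $c'>0$ such that the following holds for all large $k$. Let $\mathcal A$ be a $(1-1/e+\varepsilon)$-approximation on instances with $n\le qk$. Then $\mathcal A$ has average sensitivity at least $c'k$ on one of these instances.*

The proof, in Appendix A.4, plants the words of an error-correcting code in a submodular function. A set of size at most $k$ can noticeably beat $1-1/e$ only by overlapping a codeword substantially. We then keep a sparse random subset of the items. The code is large enough that some codeword survives almost entirely. A good algorithm must therefore identify a codeword that is overrepresented in the sample, and a stable algorithm cannot overfit in this way.

Theorems 1–3 together give the threshold.

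**Corollary 4 (Sharp threshold).** *Suppose $n(k)/k\to\infty$ and $\log n(k)=k^{o(1)}$. On ground sets of size at most $n(k)$, the supremum of the approximation ratios attainable with sensitivity $o(k)$ is $1-1/e$.*

## 5 Comparison with Consistent Selection

A consistent algorithm may remember its previous selection. A low-sensitivity algorithm sees only the current instance. The table shows that this difference changes the optimal ratio.

| Model | Uses history | Approximation ratio |
|---|---|---|
| Constant recourse, insertions | Yes | Threshold $2/3$ (Dütting et al., 2025) |
| The same, with polynomially many queries | Yes | Threshold $2-\sqrt2$ (Fu et al., 2026) |
| Constant recourse, insertions and deletions | Yes | $1/2-\varepsilon$ is attainable (Dütting et al., 2026) |
| Sensitivity $o(k)$, with $n$ as in Corollary 4 | No | Threshold $1-1/e$ (this paper) |

Step 3 of Algorithm 1 solves a concave program of exponential size. This cost cannot be removed, because $1-1/e>2-\sqrt2$.

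**Proposition 5 (Exponentially many queries are necessary).** *Fix $\varepsilon\in(0,\sqrt2-1]$ and let $k$ be large. Every $(2-\sqrt2+\varepsilon)$-approximation that makes at most $e^{\varepsilon^2k/64}$ value queries has sensitivity at least $\varepsilon k/2$ on some instance with $n=O_\varepsilon(k)$.*

The barrier and its constant are due to Fu et al. (2026), who prove it for recourse. Appendix A.5 gives a short proof for sensitivity.

## 6 Discussion

The ratio $1-1/e$ is familiar as the limit of efficient submodular maximization. We have shown that it is also the limit of stable maximization when computation is free. Below it, a deletion need only change a vanishing fraction of the selection. Above it, a constant fraction must change.

**Limitations.** First, the upper bound is information-theoretic, as Proposition 5 requires. Second, the exponent $c$ is exponentially small in $1/\varepsilon$, and we do not claim that $k^{1-c}$ is the right rate. Third, the factor $\log n$ makes Theorem 1 vacuous when $n$ is exponential in $k$. For such ground sets we prove only the lower bounds.

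**Future work.** It remains to find the optimal sensitivity just below $1-1/e$, and the threshold when $n$ is unrestricted. Another question is whether a polynomial-time algorithm with sensitivity $o(k)$ can approach $2-\sqrt2$.

# Appendices

## A Proofs

Choose $k_0(m)$ so that every $k\ge k_0(m)$ satisfies
$$r\le \frac{k}{2m},\qquad \lceil k/2\rceil+r+1\le k,\qquad \frac{12m^2}{k}+\frac1{\sqrt k}\le\frac1m .$$
For smaller $k$, an optimal set satisfies Theorems 1 and 2. Sections A.1–A.3 therefore assume $k\ge k_0(m)$. Items of value zero affect neither $f$ nor the algorithm, so we assume there are none.

### A.1 Preliminaries

For monotone submodular $f$ with $f(\emptyset)=0$, write $\bar f(S)=\min_{A\subseteq S}\{f(A)+|S\setminus A|\}$. This is the rank function of the polymatroid of $f$ intersected with the unit cube (Edmonds, 1970). In particular, $\bar f$ is monotone and submodular, its marginals are at most $1$, and $\bar f\le f$. We have $h_u=\overline{uf}$.

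**Lemma 6 (Capping preserves the order of marginals).** *Let $f_1,f_2$ be monotone submodular functions that vanish on $\emptyset$. If $f_2-f_1$ is monotone, then so is $\bar f_2-\bar f_1$.*

*Proof.* Let $S\subseteq T$. Let $A_1$ attain $\bar f_1(S)$ and let $A_2$ attain $\bar f_2(T)$. Then
$$f_1(A_1\cup A_2)-f_1(A_1)\le f_1(A_2)-f_1(A_1\cap A_2)\le f_2(A_2)-f_2(A_1\cap A_2).$$
Use $A_1\cup A_2$ to bound $\bar f_1(T)$ and $A_1\cap A_2$ to bound $\bar f_2(S)$. Their sizes sum to $|A_1|+|A_2|$, so $\bar f_1(T)+\bar f_2(S)\le\bar f_1(S)+\bar f_2(T)$. ∎

**Lemma 7 (Independent sampling; Calinescu et al., 2007).** *Let $g$ be monotone and submodular. Let $S$ be a random set with marginals $y$, independent of $X(x)$. For $\tau\ge0$,*
$$\mathbb E g(X(x+\tau y))\ge e^{-\tau}\,\mathbb E g(X(x))+(1-e^{-\tau})\,\mathbb E g(S\cup X(x)).$$

*Proof.* Call the left side $\phi(\tau)$. By submodularity and then monotonicity,
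$$\phi'(\tau)=\sum_v y_v\,\mathbb E g(v\mid X(x+\tau y))\ge\mathbb E g(S\mid X(x+\tau y))\ge \mathbb E g(S\cup X(x))-\phi(\tau).$$
Multiply by $e^\tau$ and integrate. ∎

We record four further facts.

**The scale exists.** The function $\psi(u)=\max_{|S|\le k}h_u(S)$ is continuous and nondecreasing, with $\psi(0)=0$. For large $u$ it equals $\min\{n,k\}$, which exceeds $r$ when step 2 is reached.

**The set $R$ is small.** Adding the items of any $A\subseteq R$ in their order of insertion shows that $uf(A)\ge|A|$. Hence $h(R')=|R'|$ for all $R'\subseteq R$. Since $\psi(u)=r<k$, we get $|R|\le r$.

**Overflow is rare.** We have $\|x_m\|_1\le k$. So $|Y|$ has mean at most $(1-1/m)k$ and variance at most $k$. By Chebyshev's inequality,
$$\Pr[\,|Y|>k-r\,]\le 4m^2/k. \tag{1}$$

**Entropy is bounded and strongly concave.** For $y,y'\in[0,1]^V$ of $\ell_1$ norm at most $k$,
$$0\le H(y)\le kL,\qquad H\Big(\frac{y+y'}2\Big)\ge\frac{H(y)+H(y')}2+\frac{\|y-y'\|_1^2}{8k}. \tag{2}$$
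For the first bound, concavity gives $H(y)\le s\ln(n/s)\le k\ln n+1$, where $s=\|y\|_1$. For the second, let $\tilde y$ be an interior point of the segment from $y$ to $y'$. The second derivative of $H$ along the segment is $-\sum_v(y_v-y'_v)^2/\tilde y_v$. By Cauchy–Schwarz, this is at most $-\|y-y'\|_1^2/k$.

### A.2 Sensitivity of Capped Smooth Greedy (Theorem 1)

Fix the deleted item $z$. If $n\le r+1$, the two outputs differ in at most $r+1$ items. Otherwise both runs reach step 2. Primes denote the run on $V\setminus\{z\}$, and we regard $h'=h_{u'}$ as a function on all subsets of $V$.

Deleting $z$ lowers $\psi$ by between $0$ and $1$ at every scale. Therefore
$$u'\ge u,\qquad h'(S)\le r+1\quad\text{for all }S\subseteq V\text{ with }|S|\le k. \tag{3}$$

**Lemma 8 (The capped function is stable).** *For every $S\subseteq V$,*
$$0\le h'(S)-h(S)\le(1+\sqrt r)\,\lceil 2|S|/k\rceil .$$

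*Proof.* The lower bound follows from $u'\ge u$. For the upper bound, assume $S\neq\emptyset$. Put $j=\lceil2|S|/k\rceil$ and write $u'=(1+\eta)u$.

Suppose first that $\eta\le1/\sqrt r$. We have $h'\le(1+\eta)h$, and $h(S)\le jr$ by subadditivity. The claim follows.

Now suppose that $\eta>1/\sqrt r$. Choose $S^*$ with $|S^*|\le k$ and $h(S^*)=r$. Let $A$ attain $h'(S^*)$, and put $B=S^*\setminus A$. By (3),
$$r\le uf(A)+|B|,\qquad (1+\eta)uf(A)+|B|\le r+1 .$$
Thus $|B|\le r+1$ and $uf(A)\le\sqrt r$. It follows that $h(B)\ge h(S^*)-h(A)\ge r-\sqrt r$.

Split $S$ into $j$ pieces of size at most $\lceil k/2\rceil$. Each piece together with $B$ has at most $k$ items. By (3) and submodularity, $h'(S\mid B)\le j(r+1-h'(B))$. Lemma 6 shows that $h'-h$ is monotone, so
$$\begin{aligned}
h'(S)-h(S)&\le h'(S\cup B)-h(S\cup B)\\
&\le h'(B)-h(B)+j\,(r+1-h'(B))\\
&\le j\,(r+1-h(B))\le j\,(1+\sqrt r).\qquad ∎
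\end{aligned}$$

*Proof of Theorem 1.* Let $d_i=\|x_i-x_i'\|_1$. Using one shared uniform variable per item, we can couple $X(x_i)$ and $X(x_i')$ so that they differ in at most $d_i$ items in expectation. Each has expected size at most $k$. The marginals of $h$ are at most $1$, so Lemma 8 gives, for every $|S|\le k$,
$$\big|\mathbb E h(S\cup X(x_{i-1}))-\mathbb E h'(S\cup X(x'_{i-1}))\big|\le d_{i-1}+5(1+\sqrt r)\le\xi,$$
where $\xi=d_{i-1}+10\sqrt k$.

Let $\nu_i^-$ be the law of $S\setminus\{z\}$ for $S\sim\nu_i$. Removing $z$ costs at most $1$ in capped utility and at most $1$ in entropy. Since $\lambda\le\min\{1,\lambda'\}$,
$$J_i(\nu_i)\le J_i'(\nu_i^-)+\xi+2\le J_i'(\nu_i')+\xi+2 .$$
Also, $(\lambda'-\lambda)H(y_i')\le r(L-L')\le r/(n-1)\le1$. Hence
$$J_i'(\nu_i')\le J_i(\nu_i')+\xi+1 .$$

The distribution $\nu_i$ is at least as good for $J_i$ as $(\nu_i+\nu_i')/2$. Combining this with (2) and the last two displays,
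$$\frac{\lambda}{4k}\|y_i-y_i'\|_1^2\le J_i(\nu_i)-J_i(\nu_i')\le2\xi+3\le25\max\{d_{i-1},\sqrt k\}.$$
With $M=100mLk/r\ge1$, this reads
$$\Big(\frac{\|y_i-y_i'\|_1}{k}\Big)^2\le M\max\Big\{\frac{d_{i-1}}k,\ k^{-1/2}\Big\}.$$

We have $d_0=0$ and $d_i\le\max_{j\le i}\|y_j-y_j'\|_1$. Induction on $i$ therefore gives $d_i/k\le Mk^{-2^{-i-1}}$. In particular,
$$d_m\le Mk^{1-2c}\le100mLk^{1-c}.$$

Finally, couple $Y$ and $Y'$ by shared uniform variables, so that $\mathbb E|Y\triangle Y'|\le d_m$. If neither run overflows, the outputs differ in at most $2r+|Y\triangle Y'|$ items. Otherwise they differ in at most $2k$. By (1), the sensitivity is at most $2r+100mLk^{1-c}+16m^2$. ∎

### A.3 Approximation Ratio of Capped Smooth Greedy (Theorem 2)

*Proof.* If $n\le r$, the output is optimal. Otherwise, let $O$ be an optimal set and define $g(S)=uf(S\cup R)$. Then $g\ge uf\ge h$.

Let $f_1=uf(\cdot\mid R)$. By step 4, its singleton values are at most $1$, so $\bar f_1=f_1$. Moreover, $uf-f_1$ is monotone. Lemma 6 shows that $h-f_1$ is monotone, and hence
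$$h(O\mid S)\ge g(O\mid S)\ge u\,\mathrm{OPT}-g(S)\qquad\text{for all }S. \tag{4}$$

**One round.** Put $a=e^{-1/m}$ and $P=(1-1/m)\,u\,\mathrm{OPT}$. With $S_i\sim\nu_i$ drawn independently, define
$$\Phi_i=\mathbb E h(X(x_i)),\qquad \Gamma_i=\mathbb E g(X(x_i)),\qquad \Delta_i=\mathbb E h(S_i\mid X(x_{i-1}))\ge0 .$$
Compare $\nu_i$ with the point mass on $O$. The entropy term lies between $0$ and $\lambda kL=r/m$, and $r\le u\,\mathrm{OPT}$ because $h\le uf$. So (4) gives
$$\Delta_i\ge P-\Gamma_{i-1}. \tag{5}$$
Apply Lemma 7 with $\tau=1/m$ to $h$ and to $g$, and use $g\ge h$:
$$\Phi_i\ge\Phi_{i-1}+(1-a)\Delta_i,\qquad \Gamma_i\ge a\Gamma_{i-1}+(1-a)(\Phi_{i-1}+\Delta_i). \tag{6}$$

**The surplus.** Let $C_i=(1-a)\sum_{j\le i}\Delta_j$ and $D_i=\Gamma_i-C_i$. The first inequality in (6) gives $\Phi_i\ge C_i$. The second then gives $D_i\ge aD_{i-1}$. Consequently,
$$a^{m-i}D_{i-1}\le D_m/a\qquad(1\le i\le m).$$
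By (5),
$$C_i\ge aC_{i-1}+(1-a)P-(1-a)D_{i-1}.$$
Unroll this recurrence, and write $\kappa=m(1-a)/a=m(e^{1/m}-1)$:
$$C_m\ge(1-a^m)P-(1-a)\sum_{i=1}^m a^{m-i}D_{i-1}\ge(1-1/e)P-\kappa D_m .$$
Since $1\le\kappa\le1+1/m$ and $C_m\ge0$, we obtain $\kappa\Gamma_m\ge C_m+\kappa D_m\ge(1-1/e)P$. Therefore
$$\mathbb E f(R\cup X(x_m))\ge(1-1/e)(1-1/m)^2\,\mathrm{OPT}.$$

**Rounding.** Keeping each item of a set independently with probability $p$ retains, in expectation, at least a $p$ fraction of any nonnegative submodular function (Feige et al., 2011). Hence
$$\mathbb E f(R\cup Y)\ge(1-1/e)(1-1/m)^3\,\mathrm{OPT}\ge(1-1/e-2/m)\,\mathrm{OPT}.$$

Let $\mathcal E$ be the event $|Y|>k-r$. By subadditivity, $f(R\cup Y)\le(2+|Y|/k)\,\mathrm{OPT}$. The mean and variance bounds for $|Y|$ give $\mathbb E[|Y|\mathbf 1_{\mathcal E}]\le k\Pr[\mathcal E]+\sqrt k$. By (1), step 6 therefore loses at most
$$(12m^2/k+k^{-1/2})\,\mathrm{OPT}\le\mathrm{OPT}/m.\qquad ∎$$

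### A.4 Sensitivity Lower Bound (Theorem 3)

Set
$$\delta=\varepsilon/10,\qquad p=\delta/4,\qquad T=1+\ln(1/\delta),\qquad \ell=\lceil4T/\delta\rceil .$$
Fix a nondecreasing $C^2$ function $\theta$ that equals $0$ on $(-\infty,\delta/2]$ and $1$ on $[\delta,\infty)$. Let $B\ge1$ bound $|\theta'|$ and $|\theta''|$.

We will choose $\gamma\in(0,1/\ell^2]$ sufficiently small in terms of $\delta$, and then $q$ sufficiently large in terms of $\delta$ and $\gamma$. None of these constants depends on $k$.

The universe is $U=[k]\times[q]$. A *word* is a subset of $U$ with exactly one item in each column $\{j\}\times[q]$. Let $V\subseteq U$ contain each item independently with probability $p$.

**Lemma 9 (The code).** *For $q$ and $k$ large enough, there are words $O_1,\dots,O_N$ such that:*

1. *$|O_i\cap O_j|\le\gamma k$ whenever $i\ne j$;*
2. *with probability at least $1-\delta$ over $V$, some $i$ has $|O_i\cap V|\ge(1-\delta)k$.*

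*Proof.* Draw $N=\lceil k(2/p)^k\rceil\le(4/p)^k$ words independently and uniformly. Property 1 fails with probability at most $N^22^kq^{-\gamma k}$, which is below $1/2$ for large $q$.

Call a column *full* if $V$ contains at least $pq/2$ of its items. By Chebyshev's inequality, a column fails to be full with probability at most $4/(pq)$. For large $q$, Markov's inequality shows that at least $(1-\delta)k$ columns are full, except with probability $\delta/4$.

Given $V$, a random word lies in $V$ on all full columns with probability at least $(p/2)^k$. So one of the $N$ words does, except with probability $e^{-k}$. The failure probability over both the words and $V$ is thus at most $\delta/4+e^{-k}\le\delta/2$. By Markov's inequality, property 2 fails for at most half of the choices of words. Some choice has both properties. ∎

Fix such a code. For $x\in[0,1]^U$, define
$$t=\frac1k\sum_{v\in U}x_v,\qquad s_i=\frac1k\sum_{v\in O_i}x_v .$$
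We identify sets with their indicator vectors. Call $i$ *active* if $s_i\ge\delta/2$. Then
$$t\le T\quad\Longrightarrow\quad\text{fewer than $\ell$ indices are active}. \tag{7}$$
Indeed, $\ell$ active indices would give $t\ge\ell\delta/2-\ell^2\gamma/2\ge2T-1/2>T$.

**Lemma 10 (Planting the code).** *If $\gamma$ is small enough in terms of $\delta$, there is a monotone submodular $f:2^U\to[0,1]$ with $f(\emptyset)=0$ such that:*

1. *$f(S)\ge1-3\delta$ if $S\subseteq O_i$ for some $i$ and $|S|\ge(1-\delta)k$;*
2. *$f(S)\le1-1/e+\delta$ if $|S|\le k$ and $s_i(S)\le\delta$ for all $i$.*

*Proof.* For $y\in[0,1]$, let
$$\sigma(y)=\int_0^y\theta(s/2)\,ds,\qquad \beta(y)=\int_0^y\frac{\sigma(s)}{1-\sigma(s)}\,ds .$$
Both functions vanish on $[0,\delta]$. We have $0\le\sigma'\le1$ and $y-2\delta\le\sigma(y)\le1-\delta$. Since $1+\beta'=1/(1-\sigma)$, it follows that
$$1\le1+\beta'\le\frac1\delta,\qquad 0\le\beta''\le(1+\beta')^2,\qquad y+\beta(y)\ge\ln\frac{1+2\delta}{1+2\delta-y}. \tag{8}$$

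The function $\beta$ will reward overlap with a codeword. To preserve submodularity, we prevent an item from earning rewards for two codewords at once. Set $w_{v,i}=0$ for $v\notin O_i$, and otherwise let
$$w_{v,i}=\prod_{j\ne i:\ v\in O_j}\big(1-\theta(s_j)\big).$$
Now define
$$y_i=\frac1k\sum_v x_vw_{v,i},\qquad W=t+\sum_i\beta(y_i),\qquad F=1-e^{-W}+\delta(1-e^{-t}),$$
and let $f(S)=\min\{F(S),1-\delta\}$. Note that $0\le y_i\le s_i$, that $W\ge t$, and that $F$ is $C^2$.

**Values.** If $S\subseteq O_i$, then $s_j\le\gamma<\delta/2$ for all $j\ne i$. Thus $y_i=t$ and $W=t+\beta(t)$. For $t\ge1-\delta$, (8) gives $e^{-W}\le3\delta$, which proves property 1. If all $s_i\le\delta$, then $W=t$, which proves property 2.

**Derivatives of $y_i$.** Write $\partial_v=k\,\partial/\partial x_v$, and fix a point with $t\le T$. If $j$ is not active, then $\theta(s_j)$ and $\beta(y_j)$ vanish near this point. So only the active indices matter, and by (7) there are fewer than $\ell$ of them.

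Fix an active $i$. For all items $a,v,v'$,
$$-\ell B\le\partial_vw_{a,i}\le0,\qquad |\partial_v\partial_{v'}w_{a,i}|\le\ell^2B^2 .$$
These derivatives vanish unless $a$ lies in $O_i$ and in another active codeword. There are at most $\ell\gamma k$ such items. With $O(\cdot)$ hiding constants that depend only on $\delta$, we obtain
$$\partial_vy_i=w_{v,i}+\frac1k\sum_a x_a\,\partial_vw_{a,i}=w_{v,i}+O(\gamma),$$
$$\partial_v\partial_{v'}y_i=\partial_{v'}w_{v,i}+\partial_vw_{v',i}+\frac1k\sum_a x_a\,\partial_v\partial_{v'}w_{a,i}\le O(\gamma).$$
The last inequality holds because the first two terms are nonpositive.

**Derivatives of $W$.** Let $I=\{i:y_i>\delta\}$. Every index in $I$ is active, and $\beta'(y_i)=\beta''(y_i)=0$ for $i\notin I$. By the chain rule and (8),
$$\partial_vW=1+\sum_{i\in I}\beta'(y_i)w_{v,i}+O(\gamma),\qquad \partial_v\partial_{v'}W\le\sum_{i\in I}\beta''(y_i)w_{v,i}w_{v',i}+O(\gamma).$$

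Every $i\in I$ has $\theta(s_i)=1$. Hence, for each $v$, at most one $i\in I$ has $w_{v,i}>0$. The last sum therefore has at most one nonzero term. Since the weights lie in $[0,1]$, (8) bounds that term by
$$(1+\beta'(y_i))^2\,w_{v,i}w_{v',i}\le\big(1+\beta'(y_i)w_{v,i}\big)\big(1+\beta'(y_i)w_{v',i}\big).$$
So for $\gamma$ small enough in terms of $\delta$,
$$\partial_vW\ge0,\qquad \partial_v\partial_{v'}W-\partial_vW\,\partial_{v'}W\le\delta .$$

**Submodularity.** On the region $t\le T$ we now have $\partial_vF\ge0$ and
$$\partial_v\partial_{v'}F=e^{-W}\big(\partial_v\partial_{v'}W-\partial_vW\,\partial_{v'}W\big)-\delta e^{-t}\le0 .$$
It suffices to check monotonicity and submodularity of $f$ on each square $S$, $S\cup\{v\}$, $S\cup\{v'\}$, $S\cup\{v,v'\}$.

If $t(S)\ge T-1$, then $F\ge1-e^{-t}\ge1-\delta$ at all four sets, so $f$ is constant there. Otherwise the square lies in the region $t\le T$, since $k\ge2$. There $F$ is monotone and submodular, and taking the minimum with a constant preserves both properties. ∎

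*Proof of Theorem 3.* Let $S_V$ be the output of $\mathcal A$ on the restriction of $f$ to $V$. Suppose that $\mathcal A$ has average sensitivity at most $\rho$ on every such restriction.

Property 2 of Lemma 9 and property 1 of Lemma 10 give
$$\mathbb E f(S_V)\ge(1-1/e+\varepsilon)(1-\delta)(1-3\delta)\ge1-1/e+\varepsilon-4\delta .$$
Since $f\le1$, property 2 of Lemma 10 implies
$$\Pr[\,s_i(S_V)>\delta\text{ for some }i\,]\ge\varepsilon-5\delta=\varepsilon/2. \tag{9}$$

Define the score $a_v(S)=\sum_{i:\,v\in O_i}\theta(s_i(S))$, and let
$$Z=\sum_{v\in U}a_v(S_V)\big(\mathbf 1[v\in V]-p\big)=\sum_i\theta(s_i(S_V))\big(|O_i\cap V|-pk\big).$$
If $\theta(s_i(S_V))>0$, then $|O_i\cap V|\ge|O_i\cap S_V|>\delta k/2$. Every term of the second sum is therefore nonnegative, and (9) gives
$$\mathbb EZ\ge\frac\varepsilon2\cdot\frac{\delta k}4. \tag{10}$$

For an upper bound, (7) shows that any two sets of size at most $k$ satisfy
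$$|a_v(S)-a_v(S')|\le\frac{2\ell B}{k}\,|S\triangle S'| .$$
The event $v\in V$ is independent of $V\setminus\{v\}$. Conditioning on the latter gives
$$\mathbb E\big[a_v(S_V)(\mathbf 1[v\in V]-p)\big]=(1-p)\,\mathbb E\big[\mathbf 1[v\in V]\,\big(a_v(S_V)-a_v(S_{V\setminus\{v\}})\big)\big].$$
For each fixed $V$ and $v$, couple the two outputs optimally. Summing over $v$,
$$\mathbb EZ\le\frac{2\ell B}k\ \mathbb E_V\sum_{v\in V}d_{\rm EM}(S_V,S_{V\setminus\{v\}})\le2\ell Bq\rho .$$
Together with (10), this yields $\rho\ge\varepsilon\delta k/(16\ell Bq)$. ∎

### A.5 Query Lower Bound (Proposition 5)

*Proof.* Let $\delta=\varepsilon/4$, $T=\sqrt2$ and $b=1-1/\sqrt2$. Define
$$K(s)=\begin{cases}b(1+T-s),&s\le T,\\ b\,e^{T-s},&s\ge T,\end{cases}\qquad \Phi(s)=\int_0^sK .$$
Then $K$ is decreasing and $C^1$, with $K+K'\ge0$. Also $\Phi(\infty)=b(2+T)=1$. Choose $t_0\ge1$ with $\Phi(t_0)\ge1-\delta$.

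**The instance.** Let $V_0$ have $\lceil2t_0/\delta\rceil k$ items, and let $O$ be a uniformly random $k$-subset of $V_0$. For $S\subseteq V_0$, write
$$y=\frac{|S\cap O|}k,\qquad a=\frac{|S\setminus O|}k,\qquad t=a+y,\qquad \rho=(y-\delta)_+,\qquad s=t-\rho .$$
Set
$$F=\Phi(s)+\rho K(s),\qquad G=F+\frac b2\,(T-\delta-a)_+^2 .$$
With one extra item $z$, let $f(S)=\min\{F,1-\delta\}$ and $f(S\cup\{z\})=\min\{G,1-\delta\}$.

Both $F$ and $G$ are $C^1$ in $(a,y)$. The derivative $\partial_yF=\partial_yG=K(s)$ is nonnegative and nonincreasing in both variables. Next, $\partial_aF=K(s)+\rho K'(s)\ge0$. Its derivative in $a$ is $-b$ for $s<T$ and $-(1-\rho)K(s)$ for $s>T$.

The extra term in $G$ adds $b$ to this second derivative only when $a<T-\delta$, and then $s<T$. So $G$ is concave in $a$. It is also nondecreasing in $a$, because it agrees with $F$ for large $a$. Thus $F$ and $G$ are monotone and submodular. Since $G-F$ is nonnegative and nonincreasing, $f$ is monotone and submodular.

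**Without $z$.** We have $F\ge\Phi(t)$ by concavity of $\Phi$. So $f(S)=\min\{\Phi(t),1-\delta\}$ unless $t<t_0$ and $y>\delta$. For a fixed $S$, Hoeffding's inequality bounds the probability of this exception by $e^{-\delta^2k/2}$. The same bound applies to the event $y>\delta$ for any fixed set of size at most $k$.

Run the algorithm on $\min\{\Phi(t),1-\delta\}$, which does not depend on $O$, and take a union bound over its queries and its output. It follows that its output $S$ on $f^{\setminus z}$ has $y\le\delta$ with probability $1-o(1)$. In that case,
$$G(S)\le\Phi(t)+\frac b2(T-t)^2=b(1+t)\le2-\sqrt2 .$$

**With $z$.** Items of $V_0$ have marginals at most $1/k$. So if the sensitivity is at most $\mu$, the algorithm's expected value on $f$, averaged over $O$, is at most $2-\sqrt2+\mu/k+o(1)$.

On the other hand,
$$G(O)\ge K(\delta)+\frac b2(T-\delta)^2\ge1-\delta .$$
Dropping one item from $O\cup\{z\}$ shows that $\mathrm{OPT}\ge1-\delta-1/k$. The approximation guarantee now forces $\mu/k\ge\varepsilon-\delta-o(1)$, which exceeds $\varepsilon/2$ for large $k$. ∎
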